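# The price of local measurements in classical-to-quantum decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Classical-to-Quantum (C-to-Q) decoder of Nakata, Matsuura, and Koashi decodes a quantum code from two measurements, which read out classical information in two mutually unbiased bases. In their circuit for CSS codes these measurements act on each channel output separately, whereas for general codes they are collective. We determine how much rate can be lost by keeping them local, allowing arbitrary encoders. Consider a channel with $m$ input qubits over which locally readable codes have rate at most $R$. Up to an additive $O(\log^2 m)$, the largest possible single-letter coherent information is $(m+R)/2$ for LOCC measurements, and $(m+R)/2+(R/2)\ln(m/R)$ for non-adaptive product measurements. In particular, there is a channel of quantum capacity at least $m/2-O(\log m)$ over which no code of any length has a logical qubit that LOCC can read reliably in both bases. A heralded two-qubit Pauli channel of positive capacity has the same property. The extremal channels for product measurements are built from the Hayden-Preskill protocol.

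## I. Introduction

Quantum information can be recovered from a noisy system if classical information in two complementary bases can be recovered [1–3]. Nakata, Matsuura, and Koashi [4] turned this principle into the C-to-Q decoder. They start from a circuit for Calderbank-Shor-Steane (CSS) codes, whose two ingredients are measurements of the individual qubits followed by classical decoders. They then replace these by the decoding measurements of two classical-quantum (CQ) codes. The resulting decoder applies to every code and achieves the quantum capacity.

The replacement has a cost, because a general CQ decoder acts collectively on all the channel outputs. This also matters for the proposal in [4] to benchmark a code by measuring its two classical errors. The best possible improvement would keep the local measurements of the CSS circuit and still achieve the capacity, perhaps with a non-stabilizer encoder and nonlinear classical decoders.

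Earlier work addresses neighboring questions. Utsumi *et al.* [5] remove the need for complementarity and allow restricted measurements in certification, but do not consider the rates attainable under such restrictions. For a single classical message, product and adaptive measurements were compared by King and Ruskai [6] and by Shor [7]. Channels that make measurements compatible were studied in [8]. For Pauli noise, decoding bit and phase errors separately has long been known to ignore their correlations, and the corresponding rates can be bounded by degradable channels [9]. To our knowledge, no matching bounds were known for general channels and encoders.

In this paper, we show that the improvement is impossible and find the worst-case loss. The loss is measured against the single-letter coherent information $I_c$ of a channel with $m$ input qubits. Our bounds match up to an additive $O(\log^2m)$. For large $m$ and $I_c=(1-\delta)m$, the rates that can be guaranteed for every channel are as follows.

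| Decoding measurements | Guaranteed rate$/m$ | At $\delta=0.01$ |
|---|---|---|
| Collective | $1-\delta$ | $0.99$ |
| Local and adaptive (LOCC) | $\max\{1-2\delta,0\}$ | $0.98$ |
| Local and non-adaptive | $1-2\sqrt\delta+O(\delta)$ | $0.81$ |

Both local rates vanish at $\delta=1/2$, although half of the noiseless capacity remains.

Section II contains preliminaries, and Sec. III states the results. The two converse bounds are proved in Secs. IV and V, and the matching codes are constructed in Sec. VI. Section VII concludes. Three technical lemmas are proved in the Appendices.

## II. Preliminaries

### A. Notation

All systems are finite-dimensional, $\log$ has base 2, and $m\ge2$. The constants in $O(\cdot)$ are absolute. We write $H$ for entropy, $h$ for binary entropy, $\pi$ for a completely mixed state, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

An *$m$-qubit channel* $\mathcal N^{B\to C}$ has $\dim B=2^m$ and any output dimension. With $\mathcal N^c$ a complementary channel,
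$$I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho)),\qquad I_c(\mathcal N)=\max_\rho I_c(\rho,\mathcal N).$$
The quantum capacity satisfies $Q(\mathcal N)\ge I_c(\mathcal N)$ [10].

The flagged channel $\bigoplus_g\mu_g\mathcal N_g$ applies $\mathcal N_g$ with probability $\mu_g$ and reveals $g$. Its coherent information on $\rho$ is $\sum_g\mu_gI_c(\rho,\mathcal N_g)$. If one branch is the identity and has probability at least $1/2$, the channel is degradable, since that branch can be used to simulate the environments of the others.

### B. Codes and decoding measurements

A code consists of an arbitrary encoding channel $\mathcal E^{A\to B^n}$ on $k$ qubits and two mutually unbiased bases (MUBs) $Z$ and $X$ of $A$. For a basis $W$ and a POVM $M_W$ on $C^n$, the classical decoding error is
$$\Delta_W=1-2^{-k}\sum_j\operatorname{Tr}\bigl[M_{W,j}\,\mathcal N^{\otimes n}\circ\mathcal E(|j_W\rangle\langle j_W|)\bigr].$$

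We call each channel use a *site*, and consider three increasing classes of POVMs.

- **PROD:** a fixed POVM on each site, followed by any classical function. This includes the measurements in the CSS circuit of [4].
- **LOCC:** finitely many instruments on single sites, each chosen according to all earlier outcomes. Sites may be revisited.
- **PPT:** every POVM element remains positive when any set of sites is transposed.

**Definition 1.** For a class $\mathsf M$, the *readout capacity* $Q_{\mathsf M}(\mathcal N)$ is the supremum of asymptotic rates $k/n$ of codes with $M_Z,M_X\in\mathsf M$ and $\Delta_Z,\Delta_X\to0$.

### C. Known results

**(K1)** For MUBs, the C-to-Q decoder recovers a maximally entangled state with trace-distance error at most $(1+\sqrt2)\max_W\sqrt{\Delta_W}$ [4, Corollary 1]. Hence the readout capacity with unrestricted POVMs is $Q$.

**(K2)** For degradable channels, $I_c(\rho,\mathcal N)$ is nonnegative and concave in $\rho$, and $I_c(\mathcal N)$ is additive over tensor products and equals $Q$ [10, 11]. The $m$-qubit erasure channel with transmission probability $q\ge1/2$ has $Q=(2q-1)m$.

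**(K3)** Two channels at diamond distance $\epsilon$ have Stinespring isometries, with a common environment, at operator distance at most $\sqrt\epsilon$ [12].

**(K4)** Exchanging two such channels, of output dimension $d'$, in one factor of a tensor product changes the total output entropy by at most $\epsilon\log d'+2$ [13].

**(K5)** For MUBs on a $k$-qubit system and two further systems $Y,L$, we have $H(X|Y)+H(Z|L)\ge k$ [14].

**(K6)** For i.i.d. classical pairs $(w_i,y_i)$, a two-universal hash of $w^n$ of any rate above $H(w|y)$, together with $y^n$, determines $w^n$ with vanishing average error [15].

## III. Main results

### A. The loss caused by local measurements

For $0\le R\le m$, define
$$J_{\mathsf M}(m,R)=\sup\{I_c(\mathcal N):\ \mathcal N\text{ is an }m\text{-qubit channel},\ Q_{\mathsf M}(\mathcal N)\le R\}.$$
For unrestricted POVMs this equals $R$. We also define the increasing concave function
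$$\phi(R)=\int_0^m\min\Bigl\{1,\frac12+\frac R{2r}\Bigr\}dr=\frac{m+R}2+\frac R2\ln\frac mR,\qquad\phi(0)=\frac m2.$$

**Theorem 1.** *For $0\le R\le m$,*
$$J_{\mathsf M}(m,R)=\frac{m+R}2\pm O(\log m)\qquad(\mathsf M={\rm LOCC},\ {\rm PPT}),$$
$$J_{\rm PROD}(m,R)=\phi(R)\pm O(\log^2m).$$

The square root in the table comes from $\phi((1-\epsilon)m)=m(1-\epsilon^2/4+O(\epsilon^3))$. Theorem 1 follows from the next three theorems.

### B. Channels with no locally readable code

**Theorem 2.** *For $0\le R\le m$, there is an explicit $m$-qubit channel with*
$$Q_{\rm PPT}\le R,\qquad I_c\ge\frac{m+R}2-\log(m+1)-2.$$
*For $R=0$, every block length, every encoder, any two bases $E,F$, and any two PPT measurements satisfy*
$$\Delta_E+\Delta_F\ge1-\max_{j,l}|\langle j_E|l_F\rangle|.\tag{1}$$

For MUBs, the right-hand side of (1) is $1-2^{-k/2}$. This is the same bound that holds for a classical channel. The output of the channel in Theorem 2 is large, but the phenomenon already occurs for two qubits.

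**Proposition 1.** *Consider the two-qubit channel that is noiseless with probability $2/5$. Otherwise it raises a flag and applies a uniformly random one of the ten Pauli operators with an even number of $Y$ factors. This channel has $Q>0$, while (1) holds for all encoders, bases, and PPT measurements.*

### C. Product measurements and the Hayden-Preskill protocol

**Theorem 3.** *For $0\le R\le m$, there is a degradable $m$-qubit channel with*
$$Q=I_c\ge\phi(R)-3,\qquad Q_{\rm PROD}\le R+O(\log m).$$

The channel is a flagged mixture of the identity and Hayden-Preskill channels [16] with a pure initial black hole. The radiation exceeds the remaining black hole by a random number $g$ of qubits, and $g=m$ labels the identity.

The mechanism is as follows. Collective measurements attain about $\mathbb E g$. Product measurements effectively force the sender to choose in advance how many qubits $r$ to put on a site. The site acts like an erasure when $g<r$, giving the rate $r(2\Pr[g\ge r]-1)$. The worst distribution makes this rate independent of $r$, like the equal-revenue distribution of auction theory.

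### D. Matching codes

**Theorem 4.** *Every $m$-qubit channel satisfies*
$$I_c\le\phi(Q_{\rm PROD})+O(\log m),\qquad Q_{\rm LOCC}\ge2I_c-m-O(\log m).$$

Thus the channel of Theorem 3 has $Q_{\rm LOCC}\ge R+R\ln(m/R)-O(\log m)$. At $R=m/e$, adaptivity alone gains $m/e-O(\log m)$ qubits per use.

*Proof of Theorem 1.* Theorem 4 gives all the upper bounds, since $Q_{\rm PPT}\ge Q_{\rm LOCC}$. Theorem 2 gives the lower bounds for LOCC and PPT.

For PROD, let $a=O(\log m)$ be the error term of Theorem 3. Apply that theorem at $R-a$ if $R\ge a$, and apply Theorem 2 at $0$ otherwise. By concavity, a shift of at most $a$ changes $\phi$ by $O(a\log m)$. ∎

## IV. Proofs of Theorem 2 and Proposition 1

PPT measurements can absorb a transposition of the output, although coherent information is sensitive to it. A similar effect distinguishes parallel from antiparallel spins [17]. We exploit it using the universal-NOT channel and its known relation to cloning [18].

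*Proof of Theorem 2.* Let $d=2^m$ and $t=\lceil d/m\rceil$. Let $\Pi_t$ project onto the symmetric subspace of $(\mathbb C^d)^{\otimes t}$, of dimension $D_t=\binom{d+t-1}t$. The maps
$$\mathcal R(\rho)=\frac{\operatorname{Tr}\rho}{D_t}\Pi_t,\qquad\mathcal C(\rho)=\frac d{D_t}\Pi_t(\rho\otimes I^{\otimes(t-1)})\Pi_t$$
are channels, the second being the optimal cloner. Put $\delta=t/(d+t)$, so that $\delta\le\min\{1/2,2/m\}$. Define
$$\mathcal U(\rho)=(1-\delta)\mathcal R(\rho)+\delta\,\mathcal C(\rho^{\mathsf T}).$$

With $\mathbb F_{0s}$ the swap of the reference and the $s$th output factor, the normalized Choi operator of $\mathcal U$ is
$$\frac{(I+\sum_{s=1}^t\mathbb F_{0s})(I\otimes\Pi_t)}{(d+t)D_t}=\frac{\Pi_{t+1}}{D_{t+1}}.$$
Hence $\mathcal U$ is a channel, and
$$I_c(\pi,\mathcal U)=\log\frac{D_t}{D_{t+1}}=-\log\frac{d+t}{t+1}\ge-\log(m+1).$$

Set $q=(1+R/m)/2$ and $p=(q-\delta)/(1-\delta)$. Our channel is
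$$\mathcal N=p\,{\rm id}\oplus(1-p)\,\mathcal U.$$
Since $p\ge q-2/m$, the bound on $I_c$ follows.

Because $\Pi_t$ is real, transposing the output of $\mathcal U$ gives the channel $\mathcal U'=(1-\delta)\mathcal R+\delta\mathcal C$. Let $\mathcal N'=p\,{\rm id}\oplus(1-p)\mathcal U'$.

Take a PPT POVM $\{M_j\}$. For $T\subseteq\{1,\dots,n\}$, compress $M_j$ to the sector in which exactly the sites in $T$ underwent $\mathcal U$, and transpose those sites. The direct sum over $T$ of the resulting operators is again a POVM. For every input, its statistics after $\mathcal N'^{\otimes n}$ equal those of $\{M_j\}$ after $\mathcal N^{\otimes n}$.

The channel $\mathcal N'$ is a post-processing of the erasure channel with transmission probability $p+(1-p)\delta=q$. The same code therefore attains the same classical errors over that erasure channel. By (K1) and (K2), $Q_{\rm PPT}(\mathcal N)\le(2q-1)m=R$.

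If $R=0$, send each site to one of two receivers at random. Each receiver sees the erasure channel with $q=1/2$, so the two decoders can be run simultaneously. They define a joint POVM $\{\Gamma_{jl}\}$ on $A$, and
$$2-\Delta_E-\Delta_F=2^{-k}\sum_{j,l}\operatorname{Tr}\bigl[\Gamma_{jl}(|j_E\rangle\langle j_E|+|l_F\rangle\langle l_F|)\bigr]\le1+\max_{j,l}|\langle j_E|l_F\rangle|.$$
This is (1). ∎

*Proof of Proposition 1.* The ten Pauli operators are the symmetric ones. Their uniform mixture has Choi state $\Pi_2/10$, so it is $\mathcal U$ with $d=4$ and $t=1$. The coherent information of the flagged channel on $\pi$ is $2-\frac35\log10$, which is positive because $2^{10}>10^3$.

Write $\mathcal D_\eta(\rho)=\eta\rho+(1-\eta)\pi$. Then $\mathcal N'=\frac25{\rm id}\oplus\frac35\mathcal D_{1/5}$. We can deliver $\mathcal N'$ to two receivers at once:

- With probability $2/5$ each, one receiver gets the input, and the other gets a flag and $\pi$.
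- With probability $1/5$, both get a flag and one output of the optimal $1\to2$ cloner, whose marginals are $\mathcal D_{3/5}$ [18].

Each receiver's flagged branch is $\frac25\mathcal D_0+\frac15\mathcal D_{3/5}=\frac35\mathcal D_{1/5}$. Inequality (1) follows as before. ∎

## V. Proof of Theorem 3

### A. The channel

We need random isometries for which every rank-one effect on the output pulls back to nearly a multiple of the identity. This is a form of information locking [19].

**Lemma 1.** *There is a constant $\kappa\ge1$ with the following property. For every integer $0\le g<m$, there is an $m$-qubit channel $\mathcal H_g$ of output dimension $c=2^{2m+g}$ such that $I_c(\pi,\mathcal H_g)\ge g-2$ and, for every unit vector $b$,*
$$c\,\mathcal H_g^\dagger(|b\rangle\langle b|)=(I+K_b)^2,\qquad K_b=K_b^\dagger,\qquad\|K_b\|_2^2\le\kappa m2^g.$$

The proof is in Appendix A. Put $\mathcal H_m={\rm id}$ and $\mathcal N=\bigoplus_{g=0}^m\mu_g\mathcal H_g$. We specify $\mu$ by its tails $q_r=\sum_{g\ge r}\mu_g$:
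$$q_0=1,\qquad q_r=\min\Bigl\{1,\frac12+\frac R{2r}\Bigr\}\quad(1\le r\le m).$$
Since $\mu_m\ge1/2$, the channel is degradable. Moreover,
$$I_c(\mathcal N)\ge\sum_{r=1}^mq_r-2\ge\phi(R)-3.$$

### B. Approximating the measurements at one site

Fix a code and two product measurements. We may assume that, at every site, each measurement reads $g$ and then applies a rank-one POVM.

With everything else fixed, the success probability is linear in the weights of these rank-one elements. We can therefore pass to a vertex of the polytope of admissible weights, one POVM at a time. Each POVM then has at most $2^{6m}$ outcomes. For a fixed site, let $\mathcal Y_W$ be the channel from its input to the outcome $(g,y)$.

For $g<m$, write the POVM elements as $c\,w_y|b_y\rangle\langle b_y|$, where $w$ is a probability distribution. Their effects on the input are $F_y=w_y(I+K_y)^2$, with $K_y=K_{b_y}$. The operator
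$$\Gamma_{g,W}=\sum_yw_yK_y^2$$
has trace at most $\kappa m2^g$.

Set $\eta=m^{-2}$. For $g<m$, let $S_g$ be spanned by the eigenvectors with eigenvalue above $\eta^2$ of all $\Gamma_{g',W}$ with $g'\le g$ and $W=Z,X$. Let $S_m=B$. These subspaces are nested, and
$$\dim S_g\le4\kappa m^52^g.\tag{2}$$

Let $P$ project onto $S_g$ and put $\bar P=I-P$. Define a new POVM by $\tilde F_y=PF_yP+w_y\bar P$. Then
$$F_y-\tilde F_y=w_y\bar PK_y(2I+K_y)+w_yP(2I+K_y)K_y\bar P.$$
For a vector $\psi$ of norm at most one, possibly including a reference system,
$$\sum_yw_y\|K_y\bar P\psi\|^2\le\eta^2,\qquad\sum_yw_y\|(2I+K_y)\psi\|^2\le4.$$
The second inequality follows from $\sum_yF_y=I$ and the triangle inequality. Cauchy-Schwarz now gives
$$\Bigl|\sum_y\langle\psi|(F_y-\tilde F_y)\otimes O_y|\psi\rangle\Bigr|\le4\eta$$
for all contractions $O_y$ on the reference. Leaving the branch $g=m$ unchanged, we obtain a channel $\tilde{\mathcal Y}_W$ with
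$$\|\mathcal Y_W-\tilde{\mathcal Y}_W\|_\diamond\le4/m^2.\tag{3}$$

For a subspace $S$, let $\mathcal P_S$ test whether the input lies in $S$, pass it on if so, and output an erasure symbol otherwise. Define
$$\mathcal P=\bigoplus_g\mu_g\mathcal P_{S_g},\qquad\bar{\mathcal P}=\bigoplus_g\mu_g\mathcal P_{S_g^\perp}.$$
These channels are complementary, and $\mathcal P$ is degradable because $\mu_m\ge1/2$. Both $\tilde{\mathcal Y}_Z$ and $\tilde{\mathcal Y}_X$ are post-processings of $\mathcal P$: on an erasure, sample $y$ from $w$.

Consequently, $\bar{\mathcal P}$ can be obtained by applying a channel to the environment of any dilation of $\tilde{\mathcal Y}_X$. Choose nearby dilations of $\tilde{\mathcal Y}_X$ and $\mathcal Y_X$ by (K3), and apply that same channel to the environment of $\mathcal Y_X$. This gives a channel $\mathcal L$ that can be implemented jointly with $\mathcal Y_X$ and satisfies
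$$\|\mathcal L-\bar{\mathcal P}\|_\diamond\le4/m.\tag{4}$$

### C. Bounding the rate

Carry out this construction at every site $i$. Write $\chi(\mathcal A)$ for the Holevo information of the encoded $Z$ message after $\bigotimes_i\mathcal A_i$.

Fano's inequality gives $\chi(\mathcal Y_Z)\ge k-1-k\Delta_Z$. Next, encode half of a maximally entangled state and implement $\mathcal Y_X$ and $\mathcal L$ jointly. By (K5) and Fano's inequality, $\chi(\mathcal L)\le1+k\Delta_X$.

The channels in (3) and (4) have output dimension $2^{O(m)}$. By (K4), replacing them changes each Holevo information by $O(1)$ per site. Together with data processing, this gives
$$k(1-\Delta_Z-\Delta_X)-2\le\chi(\mathcal P)-\chi(\bar{\mathcal P})+O(n).\tag{5}$$

Let $\rho_z$ be the codewords and $\bar\rho$ their average. By (K2),
$$\chi(\mathcal P)-\chi(\bar{\mathcal P})=I_c\bigl(\bar\rho,\textstyle\bigotimes_i\mathcal P_i\bigr)-\mathbb E_zI_c\bigl(\rho_z,\bigotimes_i\mathcal P_i\bigr)\le\displaystyle\sum_iI_c(\mathcal P_i).$$

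At one site, $I_c(\rho,\mathcal P)$ is concave in $\rho$. It is also invariant under independent phases on the shells $S_r\ominus S_{r-1}$, where $S_{-1}=\{0\}$. It therefore has a maximizer $\bigoplus_rp_r\rho^{(r)}$ that is block diagonal in these shells.

Shell $r$ reaches the receiver with probability $q_r$ and the environment otherwise. The shell label has entropy at most $\log(m+1)$. Hence
$$I_c(\mathcal P)\le\log(m+1)+\sum_rp_r(2q_r-1)H(\rho^{(r)})\le R+O(\log m).$$
The last step uses (2), $0\le2q_r-1\le1$, and $r(2q_r-1)\le R$. Dividing (5) by $n$ completes the proof. ∎

## VI. Proof of Theorem 4

### A. Four lemmas

The first two lemmas are proved in Appendices B and C.

**Lemma 2.** *There is an input subspace $S$ of dimension $2^{m_0}$, for an integer $m_0\le m$, such that the uniform ensemble on every orthonormal basis of $S$ has output Holevo information at least $I_c(\mathcal N)-\log(m+1)-1$.*

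We fix $S$ and assume $m_0\ge1$, since otherwise the theorem is trivial.

**Lemma 3.** *Let $\{\rho_z\}$ be a uniform ensemble of $2^{m_0}$ states with mean $\sigma$ and Holevo information $\chi$. There are a projective measurement, taking $\rho_z$ to $\tilde\rho_z$ and preserving $\sigma$, and projections $T_z(g)$ with the following properties.*

1. *$T_z(g)$ commutes with $\tilde\rho_z$, decreases with $g$, and vanishes for $g>m_0$.*
2. *$\operatorname{Tr}[\sigma T_z(g)]\le2^{-g}$.*
3. *The function $\tau(g)=\mathbb E_z\operatorname{Tr}[\tilde\rho_zT_z(g)]$ satisfies $\sum_{g=1}^{m_0}\tau(g)\ge\chi-O(\log m)$.*

Put $u=\lceil8\log m\rceil+6$. For the outputs of any basis of $S$, the two lemmas give
$$\sum_{r=1}^{m_0}\tau(r+u)\ge I_c(\mathcal N)-O(\log m).\tag{6}$$

The receiver first performs the measurement of Lemma 3, and then uses sequential decoding [20]. A *round* with list $\Lambda$ and threshold $g$ tests the projections $T_{z'}(g)$, $z'\in\Lambda$, in a fixed order, and stops at the first acceptance. For the true label $z\in\Lambda$, let $\psi_z$ purify $\tilde\rho_z$, and put
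$$a=\sum_{z'\in\Lambda\setminus\{z\}}\operatorname{Tr}[\tilde\rho_zT_{z'}(g)].$$

**Lemma 4.** *Apply a round to $\psi=(I-T_z(g'))\psi_z$, where $g'\ge g$. The unnormalized vectors for the outcomes "$z$ accepted" and "nothing accepted" are within $2\sqrt a$ of $T_z(g)\psi$ and $(I-T_z(g))\psi$, respectively. If $z$ is uniform and $\Pr[z'\in\Lambda\mid z]\le2^{r-m_0}$ for all $z'\ne z$, then $\mathbb Ea\le2^{r-g}$.*

*Proof.* For projections $P_i$ and a vector $v$,
$$\|v-(I-P_l)\cdots(I-P_1)v\|^2\le\sum_i\|P_iv\|^2.$$
This follows by induction from the orthogonal decomposition $v-(I-P)v'=Pv+(I-P)(v-v')$.

The reduced operators of $\psi$ and $(I-T_z(g))\psi$ are at most $\tilde\rho_z$. Thus the tests preceding $z$ contribute an error at most $\sqrt a$, and so do those following $z$. Finally,
$$\mathbb Ea\le2^{r-m_0}\sum_{z'}\operatorname{Tr}[\sigma T_{z'}(g)]\le2^{r-g}.\qquad∎$$

The last lemma is the usual construction of CSS codes from hashing [2]. Suppose that $N$ qubits are encoded into the channel inputs. Call binary matrices $G_Z,G_X$ with $N$ columns *$\epsilon$-good* if the following holds for $W=Z,X$. A uniform string $w$, sent in the Pauli-$W$ basis, is recovered with error at most $\epsilon$ by a measurement in $\mathsf M$ that may depend on $G_Ww$.

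**Lemma 5.** *Let $G_Z,G_X$ be $\epsilon$-good, with $r_Z,r_X$ rows and $G_ZG_X^{\mathsf T}=0$. Then there is a code with at least $N-r_Z-r_X$ logical qubits whose logical Pauli bases have $\Delta_Z+\Delta_X\le2\epsilon$ with measurements in $\mathsf M$.*

*Proof.* Delete redundant rows and take the CSS code with uniformly random syndromes $s_Z,s_X$. Averaged over $s_X$, a logical $Z$-basis state is the uniform mixture of the strings with its logical value and syndrome $s_Z$. The $Z$ decoder does not use $s_X$, so $\mathbb E\Delta_Z\le\epsilon$. Likewise, $\mathbb E\Delta_X\le\epsilon$. Fix a pair of syndromes attaining at most the average total error. ∎

### B. Product measurements

Let $\bar\tau$ be the average of $\tau$ over a Haar random basis of $S$. It also satisfies (6).

Fix $1\le r\le m_0$ and choose a uniformly random set $\Lambda$ of $2^r$ basis vectors. By Lemma 4, one round with threshold $r+u$ identifies a uniform element of $\Lambda$ with average probability at least
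$$\bar\tau(r+u)-4\cdot2^{-u/2}\ge\bar\tau(r+u)-\frac1{2m}.$$

These vectors, in random order, form a Haar random isometry from $r$ qubits into $S$. Composing it with Hadamard gates preserves its distribution. Hence some isometry has single-site success probabilities satisfying
$$P_Z+P_X\ge2\bar\tau(r+u)-1/m.$$

Use this isometry on all $n$ sites, so that $N=nr$. Choose $\Theta$ uniformly in ${\rm GL}_N(\mathbb F_2)$. Let $G_Z$ be its first $r_Z$ rows, and let $G_X$ be the last $r_X$ rows of $(\Theta^{-1})^{\mathsf T}$. Both hashes are two-universal, and $G_ZG_X^{\mathsf T}=0$ when $r_Z+r_X\le N$.

By (K6), Fano's inequality, and Lemma 5, every positive rate below $r(P_Z+P_X-1)-2$ is achievable. Thus
$$Q_{\rm PROD}\ge R_0:=\max\Bigl\{0,\ \max_{1\le r\le m_0}\bigl[r(2\bar\tau(r+u)-1)-3\bigr]\Bigr\}.$$
By the definition of $R_0$,
$$\bar\tau(r+u)\le\min\Bigl\{1,\frac12+\frac{R_0}{2r}\Bigr\}+\frac3{2r}.$$
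Summing over $r$ and using (6), we obtain
$$I_c(\mathcal N)\le\phi(R_0)+O(\log m).\tag{7}$$
This proves the first claim.

### C. Adaptive measurements

Identify $S$ with $m_0$ qubits, and consider either Pauli basis. We supply the bits of $\Theta z$ to the receiver one at a time, where $\Theta$ is uniform in ${\rm GL}_{m_0}(\mathbb F_2)$.

At stage $s=0,\dots,m_0-1$, the first $s$ bits are known. If nothing has been accepted yet, the receiver runs a round on the labels consistent with these bits, with threshold
$$g_s=m_0-s+u.$$
Let $a_s$ be the quantity $a$ of this round. Lemma 4 gives $\mathbb Ea_s\le2^{-u}$.

Compare this with an ideal process that tests only the true label. It has one outcome for acceptance at each stage and one for no acceptance, so at most $m+1$ outcomes. By induction with Lemma 4, each corresponding real vector is within $\theta=2\sum_s\sqrt{a_s}$ of the ideal one. The two processes therefore have average total variation distance at most
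$$2(m+1)\mathbb E\theta\le4m(m+1)2^{-u/2}\le m^{-2}.$$
Fix a $\Theta$ attaining this bound.

After stage $s$, the receiver has no guess with probability at most $1-\tau(g_s)+m^{-2}$, and a wrong guess with probability at most $m^{-2}$. Given this side information, bit $s+1$ has entropy at most
$$1-\tau(g_s)+m^{-2}+h(m^{-2}).$$
By (6), these entropies sum to at most $m_0-I_c(\mathcal N)+O(\log m)$.

Now run the stages in parallel on $n$ sites. After stage $s$, recover the $n$ next bits from a linear hash, using (K6). Until its first decoding error, this protocol coincides with one in which the correct bits are supplied for free. In the latter protocol the sites are i.i.d., so (K6) applies at each stage.

We obtain $o(1)$-good matrices for LOCC with $N=nm_0$ and
$$N-r_Z-r_X\ge n\bigl(2I_c(\mathcal N)-m-O(\log m)\bigr).\tag{8}$$
We may assume that the right-hand side is positive and that both matrices have full row rank.

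It remains to make the checks commute. We do this by chaining blocks, in the spirit of catalytic codes [21]. If $R_0=0$, (7) already implies the second claim, so assume $R_0>0$.

Let $c=\operatorname{rank}(G_ZG_X^{\mathsf T})$. The dot product between $\ker G_X$ and $\ker G_Z$ has left radical $\ker G_X\cap\operatorname{row}(G_Z)$, of dimension $r_Z-c$. Its rank is therefore
$$N-r_X-r_Z+c\ge c.$$
Choose $c$ dual pairs of vectors in these two kernels, and combine them according to a rank factorization of $G_ZG_X^{\mathsf T}$. This gives matrices $D_Z,D_X$ with
$$D_ZG_X^{\mathsf T}=0,\qquad G_ZD_X^{\mathsf T}=0,\qquad D_ZD_X^{\mathsf T}=G_ZG_X^{\mathsf T}.$$

Take blocks $0,\dots,\ell$ of $N$ qubits each. For $j=1,\dots,\ell$, use the checks
$$G_Zz_j+D_Zz_{j-1},\qquad G_Xx_j+D_Xx_{j-1}.$$
The three identities show that all these checks commute.

Send each of blocks $1,\dots,\ell$ over $n$ sites as above. Send block $0$ using a code from Sec. VI B, which takes $O(N/R_0)$ sites; any surplus logical qubits are maximally mixed. In either basis, the receiver decodes block $0$ first. Knowing block $j-1$ then reveals the hash needed for block $j$.

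For fixed $\ell$, the total error vanishes as $n\to\infty$. Lemma 5 gives at least $\ell(N-r_Z-r_X)$ logical qubits on $\ell n+O(N/R_0)$ sites. Letting $\ell\to\infty$ and using (8) proves the second claim. ∎

## VII. Conclusions and outlooks

Collective decoding measurements are necessary for the C-to-Q decoder to achieve the capacity of every channel, whatever the encoder. Up to polylogarithmic terms in $m$, LOCC doubles the deficit $m-I_c$ in the worst case. Without adaptivity, a small relative deficit $\delta$ can grow to about $2\sqrt\delta$. Inequality (1) also limits benchmarking: for the channels of Sec. IV, local measurements of the two classical errors can fail to certify any code, although good codes exist.

The converses concern two measurements that each decode their own basis from the channel output. They do not cover syndrome decoding, or constructions in which the second measurement also acts on a coherent record of the first [2, 3]. The achievability results make no claim of computational efficiency.

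Theorem 1 is stated for the single-letter coherent information. The standard bound $Q\le(m+I_c)/2$, which follows from the entanglement-assisted capacity [10], shows that the largest quantum capacity compatible with $Q_{\rm LOCC}=0$ lies between $m/2-O(\log m)$ and $3m/4+O(\log m)$. Determining this constant remains open, as does the readout capacity of specific qubit channels.

## Appendix A: Proof of Lemma 1

Let $d=2^m$, $d_E=d^2$, and $N=cd_E$. Let $V:\mathbb C^d\to\mathbb C^c\otimes\mathbb C^{d_E}$ be a Haar random isometry, and put $\mathcal H_g(\rho)=\operatorname{Tr}_E[V\rho V^\dagger]$.

We use two facts about a Haar random $U\in{\rm U}(N)$.

- For traceless Hermitian $Y$, the projection of $UYU^\dagger$ onto a real $l$-dimensional space of Hermitian matrices has mean squared norm at most $l\|Y\|_2^2/(N^2-1)$. This follows from irreducibility of the adjoint representation.
- If $f$ is $L$-Lipschitz in $\|\cdot\|_2$, then $\Pr[f\ge\mathbb Ef+s]\le\exp(-Ns^2/(12L^2))$ [22].

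Apply the first fact to $V\pi V^\dagger-I/N$ and the traceless operators of the form $O\otimes I$. It gives
$$\mathbb E\operatorname{Tr}[\mathcal H_g(\pi)^2]\le\frac1c+\frac{d_E(c^2-1)}{d(N^2-1)}\le\frac2c.$$
With probability at least $1/2$, the purity is at most $4/c$. In that case, $I_c(\pi,\mathcal H_g)\ge\log(c/4)-\log d_E=g-2$.

Now put
$$V_b=\sqrt c\,(\langle b|\otimes I)V,\qquad K_b=(V_b^\dagger V_b)^{1/2}-I,\qquad f_b=\|K_b\|_2.$$
Apply the first fact to $Y=c|b\rangle\langle b|\otimes I-I$, for which $\|Y\|_2^2=N(c-1)$. Since $|\sqrt x-1|\le|x-1|$,
$$\mathbb Ef_b^2\le\mathbb E\|V^\dagger YV\|_2^2\le\frac{d^2N(c-1)}{N^2-1}\le1.$$

The number $f_b$ is the Hilbert-Schmidt distance of $V_b$ from the set of isometries. It is thus $\sqrt c$-Lipschitz in $V$ and $\sqrt{cd}$-Lipschitz in $b$.

Take a $(cd)^{-1/2}$-net of unit vectors of size at most $(9cd)^c$, and set $s^2=24\cdot2^g\ln(9cd)$. By the second fact and a union bound, $f_b\le1+s$ throughout the net, except with probability at most $(9cd)^{-c}<1/2$. Then $f_b\le2+s$ for every $b$. Since $cd\le2^{4m}$, some $V$ has both required properties. ∎

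## Appendix B: Proof of Lemma 2

Let $\rho$ maximize the coherent information, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, where $d=2^m$ and $\lambda_{d+1}=0$. Draw $K$ with probability $K(\lambda_K-\lambda_{K+1})$. Let $S$ be spanned by a uniformly random set of $2^{\lfloor\log K\rfloor}$ of the first $K$ eigenvectors. Then $\rho=\mathbb E\pi_S$, where $\pi_S$ is completely mixed on $S$.

A uniformly chosen index $j$ in this set has law $\lambda$ and satisfies $j<2\dim S$. Gibbs' inequality with weights proportional to $1/j$ gives
$$H(\rho)\le\mathbb E\log j+\log\sum_{i\le d}\frac1i\le\mathbb EH(\pi_S)+1+\log(m+1).$$

The difference $I_c(\rho,\mathcal N)-\mathbb EI_c(\pi_S,\mathcal N)$ is the receiver's Holevo information about $S$ minus the environment's. By data processing, it is at most $1+\log(m+1)$. Choose an $S$ attaining at least the average.

For any basis of $S$, the quantity $I_c(\pi_S,\mathcal N)$ is likewise the receiver's Holevo information minus the environment's. It therefore bounds the former from below. ∎

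## Appendix C: Proof of Lemma 3

We combine pinching with the Nussbaum-Szkoła distribution [23]. Work on the support of $\sigma$. Let $P_\beta$ be its spectral projection for $(2^{-\beta-1},2^{-\beta}]$, and define
$$\hat\sigma=\sum_\beta2^{-\beta}P_\beta,\qquad\tilde\rho_z=\sum_\beta P_\beta\rho_zP_\beta.$$
Then $\sigma\le\hat\sigma\le2\sigma$, and $\tilde\rho_z$ commutes with $\hat\sigma$.

Let $T_z(g)$ project onto the nonnegative eigenspace of $\tilde\rho_z-2^g\hat\sigma$. Properties 1 and 2 follow, using $\tilde\rho_z\le2^{m_0}\hat\sigma$.

Let $\xi$ be the outcome of measuring $\log\tilde\rho_z-\log\hat\sigma$ on $\tilde\rho_z$, for uniform $z$. Then $\tau(g)=\Pr[\xi\ge g]$, so
$$\sum_{g=1}^{m_0}\tau(g)\ge\mathbb E\xi-1\ge H(\sigma)-\mathbb E_zH(\tilde\rho_z)-2.\tag{9}$$

It remains to bound the entropy added by pinching. Diagonalize $\rho_z=\sum_i\lambda_{zi}|v_{zi}\rangle\langle v_{zi}|$, and give $(z,i,\beta)$ probability $2^{-m_0}\lambda_{zi}\|P_\beta v_{zi}\|^2$. The state $\tilde\rho_z$ is a mixture of pure states labeled by $(i,\beta)$. With the integer $\nu=\beta+\lceil\log\lambda_{zi}\rceil$, we therefore have
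$$\mathbb E_z[H(\tilde\rho_z)-H(\rho_z)]\le H(\beta\mid z,i)\le H(\nu).$$

Since $\mathbb E\beta=-\operatorname{Tr}[\sigma\log\hat\sigma]\le H(\sigma)$, we have $\mathbb E\nu\le\chi+1\le m+1$. Also, $\mathbb E2^{-\nu}\le\operatorname{Tr}\hat\sigma\le2$. The inequality $|\nu|\le\nu+2\cdot2^{-\nu}$ now gives $\mathbb E|\nu|\le m+5$.

Comparison with a two-sided geometric distribution yields $H(\nu)=O(\log m)$, independently of the output dimension. Substituting this into (9) proves property 3. ∎
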